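# Convergence of Regularized Gradient Descent for Complex Low-Rank Matrix Completion with Generic Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient search for low-rank approximation from incomplete data can be trapped at singular points, where the fitted matrix diverges. This paper shows that, over the complex numbers, a small Frobenius penalty removes all such traps, for every sampling pattern, every rank and almost every data vector. With a small penalty weight $\lambda$ and a small constant step, a randomly started search on the Grassmann manifold converges almost surely. Its limit is bounded independently of $\lambda$ and lies within $O(\lambda)$ of a local minimizer of the unpenalized error. That minimizer is an exact completion whenever one of the prescribed rank exists. With infinitesimal steps and a slowly vanishing, randomly centered penalty, a similar result holds for every complex polynomial least-squares problem with generic data. Over the reals the main result is false, but at twice the generic rank all second-order stationary points of the unpenalized error are exact fits for generic data.**

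## I. Introduction

Suppose that a matrix of prescribed rank is to be fitted to some known entries or, more generally, to $m$ linear measurements. When all entries are known, Pitaval, Dai and Tirkkonen [1] proved that an ideal gradient search on the complex Grassmann manifold finds the best fit with probability one. We ask what remains of this guarantee when the measurements are arbitrary. For almost all complex data, we show that a slightly regularized search does not diverge, and that it essentially finds an exact fit whenever there is one.

Matrix completion and dictionary update, two of the applications motivating [1], share an obstacle that is absent under full observation. Their objective is discontinuous on the Grassmann manifold, and the search may be drawn to a singular point where the coefficients blow up while the error stalls. This was documented for completion in [2] and reported in [3] as the main cause of failure of dictionary update. Diverging components in tensor approximation [4] are a related phenomenon.

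The usual remedy is a Frobenius penalty [3], [5]. It makes the objective smooth, but it may only displace the trap. Section V-A gives a real $2\times2$ problem in which the penalized search fails with a probability that does not vanish with the penalty.

The available guarantees fall into three groups.

*Special sampling patterns:* An incoherent matrix sampled at random can be recovered by a Grassmannian search from a spectral starting point [6]. Under similar assumptions, the positive semidefinite problem has no spurious local minima [7]. For arbitrary patterns, a search with a modified objective is analyzed in [8], but only for rank one.

*Large ranks:* For general measurements, factorizations of rank of order $\sqrt m$ generically solve a convex relaxation [9], [10]. This rank can be far larger than what is needed to fit the data. For example, if every nonempty subpattern has a row or column with between one and $k$ known entries, generic data have a completion of rank $k$, however large $m$ is [11].

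*Complex models:* Qi, Michałek and Lim [12] proved that best complex approximations exist for almost all data. This is the closest earlier result on divergence, but it concerns the global infimum and does not constrain a local search. Absence of spurious local minima is proved in [13] for complex quadratic networks whose width is at least the input dimension, and is stated in [14] for feasible interference alignment equations.

Theorem 1 below needs no incoherence, random sampling, excess rank or special starting point, and it does not assume that the fitted matrices stay bounded. To our knowledge, it is the first guarantee that a gradient search fits generic data at the minimal rank for every sampling pattern. It also excludes divergence at lower ranks, where no exact fit exists. Theorem 2 treats all polynomial models, including tensor decomposition, and Theorem 3 treats real matrices.

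The proof follows a hypothetical family of diverging minimizers as the penalty tends to zero. We multiply the velocity of this family by $i$ and show that the result is a direction of negative curvature. The search can therefore go around the singular point. Pairing a direction $\xi$ with $i\xi$ goes back to Andreotti and Frankel [15], and passing around singularities through the complex domain is the principle of homotopy methods [16]. The additional step here is that, for generic data, the variation of the residual along the family is no larger in order than the penalty term.

## II. Preliminaries on Manifolds and Complex Least Squares

Let $\mathcal V_{n,r}^{\mathbb C}$ be the Stiefel manifold of matrices $U\in\mathbb C^{n\times r}$ with $U^HU=I$. Let $\mathcal G_{n,r}^{\mathbb C}$ be the Grassmann manifold of their column spaces $[U]$, with its usual metric [17].

Complex spaces are treated as real Euclidean spaces with $\langle u,v\rangle=\Re\,u^Hv$. Gradients, Hessians and transposes of differentials refer to this inner product. Dimensions of spaces and ranks of differentials are counted over $\mathbb R$. For a symmetric operator $H$ we write $H[\xi]=\langle\xi,H\xi\rangle$. A *second-order point* of a function is a stationary point with positive semidefinite Hessian.

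Let $g:\mathbb C^N\to\mathbb C^m$ and $h:\mathbb C^N\to\mathbb C^{m'}$ be complex polynomial maps. For $b\in\mathbb C^m$ and $\lambda\ge0$, set

$$F_\lambda(x)=\tfrac12\|g(x)-b\|^2+\tfrac\lambda2\|h(x)\|^2. \tag{1}$$

Write $J(x)=g'(x)$. The second derivatives of $g$ and $h$ along $\xi$ change sign when $\xi$ is replaced by $i\xi$. Hence the Hessian $H$ of $F_\lambda$ satisfies

$$H[\xi]+H[i\xi]=2\|J\xi\|^2+2\lambda\|h'(x)\xi\|^2. \tag{2}$$

In particular,

$$\ker J\subset\ker H\quad\text{at every second-order point of }F_0. \tag{3}$$

Let $d$ be the maximal rank of $J(x)$, and call $x$ *regular* if $J(x)$ has rank $d$. Regular points form a dense open set. A second-order point of $F_0$ is *clean* if it is regular and $\ker H=\ker J$.

Near a clean point $x^\circ$, the map $g$ is a submersion onto a $d$-dimensional manifold. Its fiber $\Phi$ through $x^\circ$ is locally a manifold of stationary points, and $H$ is positive definite transversally to $\Phi$. Thus the points of $\Phi$ near $x^\circ$ are local minimizers of $F_0$, and

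$$\operatorname{dist}(x,\Phi)\le C\|\nabla F_0(x)\|\quad\text{for }x\text{ near }x^\circ. \tag{4}$$

If $d=2m$, stationarity at a regular point forces $g(x)=b$. If $d<2m$, the image of $g$ has measure zero by Sard's theorem. Therefore, for almost every $b$,

$$\text{if }g(x)=b\text{ is solvable, then every clean point solves it.} \tag{5}$$

## III. Gradient Descent Procedure for Incomplete Data

### A. Low-Rank Approximation from Linear Measurements

Let $X=(X_1,\dots,X_K)$ with $X_k\in\mathbb C^{n_k\times p_k}$ and $\|X\|^2=\sum_k\|X_k\|_F^2$. Given a complex linear map $\mathcal A$ with values in $\mathbb C^m$ and ranks $r_k\le n_k$, the problem is

$$\min\ \tfrac12\|\mathcal A(X)-b\|^2\quad\text{subject to}\quad\operatorname{rank}X_k\le r_k. \tag{6}$$

The setting of [1] is $K=1$ with $\mathcal A$ the identity. In matrix completion, $\mathcal A$ selects entries. In dictionary update [3], each $X_k$ has rank one and is the product of an atom with its row of active coefficients. The map $\mathcal A$ then places these blocks in their columns and adds them.

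Write $X_k=U_kW_k^H$, where both factors have $r_k$ columns, and take $x=(U_k,\overline{W_k})_k$ as the variable. Then

$$h(x)=X,\qquad g(x)=\mathcal A(X) \tag{7}$$

are homogeneous quadratic maps, and $F_0$ is the unpenalized error as a function of the factors.

For $K=1$ and $\mathcal A$ onto, the least rank at which $d=2m$ is the *generic rank* $r_{\rm gen}$. It is the minimal rank of an exact fit for almost every $b$.

### B. Regularized Objective on the Grassmann Manifold

On $\mathcal G=\prod_k\mathcal G^{\mathbb C}_{n_k,r_k}$, define

$$f_\lambda([U])=\min_W\ \tfrac12\|\mathcal A(X)-b\|^2+\tfrac\lambda2\|X\|^2,\qquad X_k=U_kW_k^H, \tag{8}$$

with $U_k\in\mathcal V^{\mathbb C}_{n_k,r_k}$. This is the regularization used in [3]. For $\lambda>0$ the inner problem is a strictly convex quadratic, so $f_\lambda$ is real analytic. We call its minimizer $X$ the *fit* at $[U]$. Let $L_\lambda>0$ bound the norm of the Hessian of $f_\lambda$ on $\mathcal G$.

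### C. Gradient Descent Procedure

Fix a step size $0<\alpha<1/L_\lambda$.

**Gradient descent procedure:**

- At $[U]$, solve (8) for $W$ and form $R=\mathcal A^*(b-\mathcal A(X))$.
- Compute the blocks $(I-U_kU_k^H)R_kW_k$ of $-\nabla f_\lambda$.
- Follow the geodesic with this initial velocity for time $\alpha$, and iterate.

## IV. Convergence Results

**Theorem 1.** *Fix any $\mathcal A$ and any ranks $r_k$. For almost every $b\in\mathbb C^m$ there are $C,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the fit $X$ at every second-order point of $f_\lambda$ has the following properties.*

1. *$\|X\|\le C$.*
2. *$\|X-X^\circ\|\le C\lambda$, where $X^\circ=h(x^\circ)$ for a local minimizer $x^\circ$ of the unpenalized error $F_0$.*
3. *If $b$ has an exact fit with ranks at most $r_k$, then $\mathcal A(X^\circ)=b$.*

*For every $0<\alpha<1/L_\lambda$, the gradient descent procedure started uniformly at random on $\mathcal G$ converges to such a point with probability one.*

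The main step is the following exclusion of divergence. It holds for all polynomial maps and is proved in Appendix B.

**Lemma 1.** *Fix complex polynomial maps $g,h$ and a level $E>0$. For almost every $b$ there are $C,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, every second-order point $x$ of $F_\lambda$ with $F_\lambda(x)\le E$ satisfies $\|h(x)\|\le C$.*

The next lemma identifies the possible limits. It is proved in Appendix C.

**Lemma 2.** *If $g$ is a homogeneous quadratic complex map, then for almost every $b$ all second-order points of $F_0$ are clean.*

*Proof of Theorem 1:* Take $b$ for which (5) and Lemma 2 hold, and for which Lemma 1 holds at all integer levels.

Let $[U]$ be a second-order point of $f_\lambda$, and let $x$ consist of orthonormal bases $U_k$ and the optimal coefficients. For factors $x'$ near $x$ we have $F_\lambda(x')\ge f_\lambda([U'])$, with equality at $x$. Hence $x$ is a second-order point of $F_\lambda$. Taking $W=0$ in (8) shows that $F_\lambda(x)\le\|b\|^2/2$, so Lemma 1 gives the first property.

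Since $\|W_k\|_F=\|X_k\|_F$, all these points $x$ lie in a fixed closed ball. As $\lambda\to0$ they approach, uniformly, the compact set of second-order points of $F_0$ in that ball. By Lemma 2, this set is covered by finitely many neighborhoods on which (4) holds. Stationarity gives

$$\|\nabla F_0(x)\|=\lambda\|h'(x)^Th(x)\|=O(\lambda).$$

The second property follows from (4), and the third from (5).

It remains to treat the iteration. Each step has length $\alpha\|\nabla f_\lambda\|$ and lowers $f_\lambda$ by at least $\frac\alpha2\|\nabla f_\lambda\|^2$. For an analytic function on a compact manifold, such a sequence converges to a stationary point, by the Łojasiewicz inequality [18].

We now use [19, Thm. 2], which refines [20]. It states that if a $C^1$ self-map of a manifold has an invertible differential almost everywhere, then almost no orbit converges to a fixed point where the differential has an eigenvalue of modulus greater than one. Our iteration map is analytic on a connected manifold. At stationary points its differential is $I-\alpha\operatorname{Hess}f_\lambda$, which is invertible. The differential is therefore invertible almost everywhere, and the limit is almost surely a second-order point. ∎

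The threshold $\lambda_0$ depends on the data. This dependence disappears if, as in [1], the steps are infinitesimal, and if the penalty is centered at a random point and vanishes slowly. The model may then have any degree. Slowly vanishing penalties are classical for convex problems [21].

**Theorem 2.** *Let $g:\mathbb C^N\to\mathbb C^m$ be any complex polynomial map. For almost every $(b,a)\in\mathbb C^m\times\mathbb C^N$ and almost every starting point, the solution of*

$$\frac{dx}{dt}=-\nabla F_0(x)-\frac{x-a}{\log(t+2)} \tag{9}$$

*converges to a local minimizer of $F_0$. If $g(x)=b$ is solvable, the limit is a solution.*

For example, a generic complex $n\times n\times n$ tensor with $n\ne3$ has rank $\lceil n^3/(3n-2)\rceil$ [22], and (9) almost surely finds a decomposition with that many terms. With fewer terms, it almost surely converges without diverging components.

Theorem 2 is proved in Appendix E. The role of Lemma 2 is played there by the following result, proved in Appendix D.

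**Lemma 3.** *Let $g$ be a complex polynomial map and $h(x)=x-a$. For almost every $(b,a)$, every finite limit of second-order points of $F_\lambda$, along a sequence of positive $\lambda\to0$, is clean.*

## V. Discussions

### A. Real Matrices

Theorem 1 is false over $\mathbb R$. Consider rank-one completion of a $2\times2$ matrix with $X_{11}=X_{12}=X_{21}=1$, whose solution is $X_{22}=1$. For $u=(s,1)^T/\sqrt{1+s^2}$,

$$2f_\lambda=2-\frac{(u_1+u_2)^2}{1+\lambda}+\frac{\lambda}{u_1^2+\lambda}. \tag{10}$$

Away from $s=0$, $f_\lambda$ tends in $C^1$ to $(1-s)^2/(2+2s^2)$, which has negative slope on $[-\frac12,0]$. For small $\lambda$, the function $f_\lambda$ is below $3/4$ on $[-\frac14,-\frac18]$ and above $4/5$ at $s=-\frac12$ and $s=0$.

The objective does not rise above its current value along a step. A search started in $[-\frac14,-\frac18]$ therefore stays in $(-\frac12,0)$, where the squared error is at least one. Its limit tends to $s=0$ as $\lambda\to0$, and $f_\lambda<3/4$ forces $u_1^2>\lambda$ there. Hence

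$$|X_{22}|=\frac{|u_1u_2|}{u_1^2+\lambda}\to\infty.$$

The same argument applies to all nearby real data. This is a barrier of the kind described in [2]. For complex $s$, the point $s=0$ no longer separates the domain.

Part of the complex result survives at twice the rank. The same factor compares maximal and generic ranks in [23]. The proof is in Appendix F.

**Theorem 3.** *Let $\mathcal A:\mathbb R^{n\times p}\to\mathbb R^m$ be linear and onto, and let $r_{\rm gen}$ be the generic rank of its complexification. If $r\ge2r_{\rm gen}$, then for almost every $b\in\mathbb R^m$, every second-order point of $\frac12\|\mathcal A(UW^T)-b\|^2$ over real factors with $r$ columns is an exact fit.*

The bound cannot be lowered in general. Take $\mathcal A(X)=X+X^T$, with values in the symmetric matrices of even size $n$, so that $r_{\rm gen}=n/2$. If $X$ is real and singular, then $X+X^T$ is not positive definite. For positive definite $b$ and $r=n-1$, the minimal error is thus nonzero, and it is attained by deleting the smallest eigenvalue of $b$. Theorem 3 does not exclude divergence of a real search.

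### B. Comments on Genericity and on the Penalty

Some data must be excluded from Theorem 1. In the example above, the data $X_{11}=0$, $X_{12}=X_{21}=1$ can be approximated arbitrarily well at rank one but cannot be fitted exactly. Even the complex global minimizers of $f_\lambda$ then diverge.

Any data become admissible with probability one after adding arbitrarily small complex Gaussian noise. Noiseless measurements of a matrix of rank below $r_{\rm gen}$ form a null set and are not covered. For noisy measurements at such ranks, Theorem 1 gives boundedness and local optimality, not recovery.

The results are qualitative: $C$ and $\lambda_0$ are not explicit, and no iteration bound is claimed. We also do not prove that a search with no penalty at all avoids divergence.

## VI. Conclusion

For generic complex data, a slightly regularized Grassmannian gradient search avoids divergence under every sampling pattern. It completes the data at the minimal rank, up to an error proportional to the penalty. The argument against divergence applies to all complex polynomial least-squares problems with generic data.

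## Appendix

### A. Semialgebraic Families

We use the following standard facts [24].

- Sets defined from polynomial inequalities by logical operations and quantifiers are semialgebraic. Such a set has measure zero or contains a ball.
- From a semialgebraic family of nonempty sets one can choose a point semialgebraically.
- A semialgebraic map on a ball is analytic on some smaller ball.
- A semialgebraic function of $\lambda>0$ has a limit, possibly infinite, as $\lambda\to0$. For small $\lambda$ it is $C^1$, has constant sign and is bounded by a power of $1/\lambda$.

We also need Puiseux expansions with parameters, a known tool [25] whose short proof we recall.

**Lemma 4.** *Let $x(\theta,\lambda)$ be a semialgebraic map, defined for each $\theta$ in a ball and all sufficiently small $\lambda>0$. There are a smaller ball $B$, integers $q\ge1$ and $l\ge0$, and $\varepsilon>0$ such that $\tau^lx(\theta,\tau^q)$ extends from $\tau>0$ to an analytic map on $B\times(-\varepsilon,\varepsilon)$.*

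*Proof:* By cell decomposition we may assume that $x$ is continuous on the product of a ball and an interval $(0,\varepsilon)$. Each real coordinate $y$ of $x$ is a root of a square-free polynomial $P(\theta,\lambda,y)$. The product of its leading coefficient and its discriminant in $y$ has the form $\lambda^ju(\theta,\lambda)$ with $u(\cdot,0)\not\equiv0$.

Choose $\theta_0$ in the ball with $u(\theta_0,0)\neq0$ for all coordinates. Over a small complex polydisc about $(\theta_0,0)$, with $\{\lambda=0\}$ removed, the roots form a finite covering. A substitution $\lambda=\tau^q$ makes them single-valued. They are $O(|\lambda|^{-j})$, so they extend holomorphically after multiplication by a power of $\tau$. By continuity, $y$ coincides with one of these roots for real $\theta$ and $\tau>0$. ∎

### B. Proof of Lemma 1

Let $\varphi(b,\lambda)$ be the supremum of $\min\{\|h(x)\|,1/\lambda\}$ over the second-order points of $F_\lambda$ with $F_\lambda\le E$, and zero if there are none. This function is semialgebraic. The lemma holds at each $b$ for which $\varphi$ has a finite limit as $\lambda\to0$.

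Suppose that the limit is infinite on a set of positive measure, hence on a ball. Choose such second-order points $x(b,\lambda)$ semialgebraically with $\|h(x)\|\ge\varphi/2$, and apply Lemma 4. With $\lambda=\tau^q$,

$$h(x(b,\lambda))=\tau^{-j}\tilde h(b,\tau),$$

where $j\ge1$, the map $\tilde h$ is analytic, and $\tilde h(\cdot,0)\not\equiv0$. Shrink the ball so that $\tilde h(b,0)\ne0$. Let a dot denote $\lambda\,\partial/\partial\lambda$ along this family, and put $\gamma=j/q>0$. Then

$$\dot h=-\gamma h+o(\|h\|). \tag{11}$$

Consider the value $v(b,\lambda)=F_\lambda(x(b,\lambda))$ and the penalty term

$$e=\tfrac\lambda2\|h\|^2=\tfrac12\tau^{q-2j}\|\tilde h\|^2.$$

Since $x$ is stationary,

$$\dot v=e,\qquad\nabla_bv=b-g(x). \tag{12}$$

The function $v$ has at most a pole at $\tau=0$ and is bounded for $\tau>0$, so it is analytic. Thus $e=(\tau/q)\,\partial_\tau v\to0$, which means that

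$$0<\gamma<\tfrac12. \tag{13}$$

Interchanging the derivatives in (12) gives

$$J\dot x=-\nabla_b\,e=O(e), \tag{14}$$

because $e$ is a power of $\tau$ times a nonvanishing analytic function.

Next, differentiate $\nabla F_\lambda(x)=0$ along the family. This gives $H\dot x=-\lambda h'(x)^Th$. By (11),

$$H[\dot x]=-\lambda\langle h,\dot h\rangle=2\gamma e+o(e),\qquad 2\lambda\|\dot h\|^2=4\gamma^2e+o(e).$$

Substituting these expressions and (14) in (2), we obtain

$$H[i\dot x]=O(e^2)+4\gamma^2e-2\gamma e+o(e)=-2\gamma(1-2\gamma)\,e+o(e).$$

By (13) this is negative for small $\lambda$, which contradicts $H\succeq0$. ∎

### C. Proof of Lemma 2

Since $g$ is homogeneous quadratic, each $\nu\in\mathbb C^m$ defines a symmetric operator $Q_\nu$ by $Q_\nu y=J(y)^T\nu$. With the residual $\nu=b-g(x)$,

$$\nabla F_0(x)=-Q_\nu x,\qquad H=J^TJ-Q_\nu.$$

If the lemma fails, there is an analytic family $x(b)$ of second-order points on a ball, none of them clean. Let $\nu(b)$ be its residual, and write

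$$Y=\partial_bx,\qquad S=\partial_b\nu,\qquad Q=Q_{\nu(b)}.$$

Shrink the ball so that $S$ and $Q$ have constant rank. Differentiating $\nu=b-g(x)$ and $Q_\nu x=0$ gives

$$JY=I-S,\qquad QY=-J^TS,\qquad HY=J^T. \tag{15}$$

In particular, $S=I-Y^THY$ is symmetric, so $Y^TQ=-SJ$. If $Sw=0$, then $w=JYw$ and $QYw=0$. Therefore

$$\ker S\subset J(\ker Q). \tag{16}$$

By the constant rank theorem, the residuals locally form a manifold $\mathcal R$ of dimension $\operatorname{rank}S$. Hence

$$\mathcal Z=\{(\nu,y):\nu\in\mathcal R,\ Q_\nu y=0\}$$

is a manifold of dimension $\operatorname{rank}S+\dim\ker Q$. At $(\nu(b),x(b))$, the image of the differential of the projection $(\nu,y)\mapsto y$ contains $\ker Q+\operatorname{im}Y$. Up to this point the complex structure has not been used.

By (15), $J=Y^TH$. Together with (3), this gives

$$\ker H=\ker J\subset\ker Q. \tag{17}$$

It remains to show that $x(b)$ is regular.

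Let $\zeta$ be orthogonal to $\ker Q+\operatorname{im}Y$. Then $\zeta=Q\xi$ for some $\xi$, and $SJ\xi=-Y^T\zeta=0$. By (16), $J\xi=J\eta$ for some $\eta\in\ker Q$. By (17), $\xi-\eta\in\ker Q$, so $\zeta=0$. The projection is thus a submersion near $(\nu(b),x(b))$.

The image of this neighborhood is open, so it contains a regular point $y$. The fiber over $y$ lies in $\ker J(y)^T$, which has dimension $2m-d$. Hence

$$\operatorname{rank}S+\dim\ker Q-2N\le2m-d.$$

On the other hand, (16) and (17) give

$$\operatorname{rank}S\ge2m-\dim\ker Q+\dim\ker J.$$

Combining the two yields $\operatorname{rank}J=2N-\dim\ker J\ge d$. So $x(b)$ is clean, a contradiction. ∎

### D. Proof of Lemma 3

Every such limit is a second-order point of $F_0$. If the lemma fails, we can choose a limit $x^\circ(b,a)$ that is not clean, semialgebraically on a ball.

The distance from $x^\circ$ to the second-order points of $F_\lambda$ is semialgebraic in $\lambda$ and has lower limit zero, so it tends to zero. Choose a nearest such point $x(b,a,\lambda)$ and apply Lemma 4. There is no pole, because $x\to x^\circ$. Thus $Y=\partial_bx$ and $Z=\partial_ax$ converge to the corresponding derivatives $Y_0,Z_0$ of $x^\circ$.

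Differentiating $\nabla F_\lambda(x)=0$ gives

$$HY=J^T,\qquad HZ=\lambda I. \tag{18}$$

In the limit, the first identity and (3) show that $\ker H=\ker J$ at $x^\circ$. For $\lambda>0$, the second shows that $H$ is invertible, with $Z=\lambda H^{-1}$ and $Y^T=JH^{-1}$.

We claim that $(b,a)\mapsto x^\circ$ is a submersion. Suppose that $Y_0^T\zeta=0$ and $Z_0^T\zeta=0$. Split $\zeta=\zeta_1+\zeta_2$ according to whether the eigenvalues of $H$ are at most $4\lambda$ or greater. Then $\|\zeta_1\|\le4\|Z^T\zeta\|\to0$, and so $Y^T\zeta_2\to0$.

Put $\xi=H^{-1}\zeta_2$. By (2) and $H\succeq0$,

$$H[\xi]\le2\|J\xi\|^2+2\lambda\|\xi\|^2\le2\|Y^T\zeta_2\|^2+\tfrac12H[\xi].$$

Hence $H[\xi]\to0$. As $H$ stays bounded, $\|\zeta_2\|^2\le\|H\|\,H[\xi]\to0$. Thus $\zeta=0$, which proves the claim.

The points $x^\circ(b,a)$ therefore fill an open set. One of them is regular, hence clean, a contradiction. ∎

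### E. Proof of Theorem 2

Put $h(x)=x-a$ and $\lambda(t)=1/\log(t+2)$. Then $|d\lambda/dt|=\lambda^2\exp(-1/\lambda)$ is *negligible*, meaning eventually smaller than every power of $\lambda$. Along (9),

$$\frac{d}{dt}F_{\lambda(t)}(x(t))\le-\|\nabla F_\lambda(x)\|^2. \tag{19}$$

It suffices to treat the solutions with initial value at most a given integer $E$. They satisfy $\|x-a\|^2\le2E/\lambda$, so they exist for all time.

*Stationary branches.* For almost every $(b,a)$, all stationary points of $F_\lambda$ have invertible Hessian when $\lambda$ is small. Otherwise Lemma 4 would give an analytic family of stationary points with singular Hessian, contradicting $HZ=\lambda I$ in (18). Fix such a pair for which (5) and Lemmas 1 and 3 also hold. Fubini's theorem is used here for Lemma 1.

For small $\lambda$, the stationary points in the compact set $\{F_\lambda\le E\}$ form finitely many semialgebraic $C^1$ branches $c_j(\lambda)$. Their Hessians $H_j$ have constant index, and their values $v_j$ keep a fixed order. Let $\mu(\lambda)>0$ be the least modulus of an eigenvalue of any $H_j$.

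Every positive semialgebraic function of small $\lambda$ lies between two powers of $\lambda$. We can therefore choose, in turn, positive powers $\rho$, $\sigma$ and $\beta$ of $\lambda$ with the following properties.

- The balls $B(c_j,2\rho)$ are disjoint, and on each of them the Hessian differs from $H_j$ by at most $\mu/10$.
- $\sigma\le\rho/4$, and $|F_\lambda-v_j|\le\mu\rho^2/100$ on $B(c_j,\sigma)$.
- $\|\nabla F_\lambda\|\ge\beta$ on $\{F_\lambda\le E\}$ outside the balls $B(c_j,\sigma)$.

*Each solution follows one branch.* Consider a late time interval spent outside the balls $B(c_j,\sigma)$, and let $\lambda_1$ be the value of $\lambda$ at its start. By (19), its duration is bounded by a power of $1/\lambda_1$ for as long as $\lambda\ge\lambda_1/2$. Over such a duration $\lambda$ changes negligibly. So the interval ends within this time, and $c_j,v_j,\mu,\rho,\sigma$ change negligibly during it.

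Suppose that such an excursion leads from the $k$th ball to the $j$th. If it never reaches distance $\rho$ from $c_k$, then $j=k$. Otherwise it crosses the shell $\rho/2\le\|x-c_k\|\le\rho$, where $\|\nabla F_\lambda\|\ge\mu\rho/4$. By (19), the value then drops by at least $\mu\rho^2/10$, so $v_j<v_k$. This can happen only finitely often. Hence the solution eventually stays in one moving ball $B(c_j,\rho)$.

*Saddle branches attract a null set.* Suppose that $H_j$ has a negative eigenvalue, and let $P$ project onto its negative eigenspace. The projector $P$ is semialgebraic in $\lambda$, so $\|dP/dt\|\le\mu/10$ for large $t$.

Take two solutions that stay in $B(c_j,\rho)$ from a large integer time $T$ on. Their difference satisfies $d\delta/dt=-(H_j+\Delta)\delta$ with $\|\Delta\|\le\mu/10$. For $\psi=\langle\delta,(2P-I)\delta\rangle$, it follows that

$$\frac{d\psi}{dt}\ge\Big(2-\frac15-\frac15\Big)\mu\|\delta\|^2\ge\mu\psi.$$

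Since $\int\mu\,dt=\infty$ and $\delta$ is bounded, $\psi(T)\le0$. The states at time $T$ of such solutions thus form a measurable set meeting each translate of $\operatorname{im}P$ at most once. This set is null by Fubini's theorem. The flow up to time $T$ is a diffeomorphism onto its image, so the corresponding starting points also form a null set.

Taking the union over $j$ and $T$, almost every solution follows a branch with $H_j\succ0$. This branch is bounded by Lemma 1, and it converges because it is semialgebraic. Its limit is clean by Lemma 3. Since $\rho\to0$, the solution has the same limit, and (5) completes the proof. ∎

### F. Proof of Theorem 3

If the theorem fails, there is an analytic family of real second-order points with nonzero residual on a ball of data. We use the part of Appendix C that precedes (17). Here $Q_\nu(U,W)=(RW,R^TU)$ with $R=\mathcal A^*\nu$, and $0\notin\mathcal R$.

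Partition the $r$ column indices into sets $I_1,I_2$, each of size at least $r_{\rm gen}$. Let $\mathcal E_1$ consist of the pairs with $U$ supported on $I_1$ and $W$ on $I_2$. Let $\mathcal E_2$ be its orthogonal complement, in which the supports are exchanged. Every $Q_\nu$ maps each of these two spaces into the other.

We claim that the map sending $(\nu,y)\in\mathcal Z$ to the component $y_2\in\mathcal E_2$ is a submersion at $(\nu(b),x(b))$. Let $\zeta\in\mathcal E_2$ be orthogonal to $\ker Q+\operatorname{im}Y$. Then $\zeta=Q\xi$ with $\xi\in\mathcal E_1$, and $SJ\xi=0$. By (16), $J\xi=J\eta$ for some $\eta\in\ker Q$. Therefore

$$H[\xi-\eta]=-Q[\xi]=0.$$

Since $H\succeq0$, we get $0=H(\xi-\eta)=-Q\xi=-\zeta$, which proves the claim.

The equation $Q_\nu y=0$ implies $Q_\nu y_2=0$. Keep $r_{\rm gen}$ of the supported columns of each factor of $y_2$. We obtain an open set of real pairs $(U',W')$ with $r_{\rm gen}$ columns, for each of which some $\nu\neq0$ satisfies $RW'=0$ and $R^TU'=0$.

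At all these pairs, the differential of $(U',W')\mapsto\mathcal A(U'W'^T)$ fails to be onto. Its $m\times m$ minors are polynomials, so they vanish identically, also over $\mathbb C$. This contradicts the definition of $r_{\rm gen}$. ∎
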